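# Decentralized Sequential Composite Hypothesis Test without Separation: Sharp Communication Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the sequential test of $\theta<0$ against $\theta>0$ in a one-parameter exponential family, where $L$ sensors with i.i.d. samples report to a fusion center. For strictly separated hypotheses, Li, Li, Wang and Liu showed that sensors which reset after each transmitted bit match the centralized sample size to first order, using very few bits. We show that this fails without separation, and we determine the tradeoff that replaces it. Fix $L$ and the error level, and let $\theta\to0$. With $(\log 1/|\theta|)^{\kappa+o(1)}$ expected messages, $0\le\kappa<1$, the best worst-case speedup over a single sensor is exactly $\min\{L,1/(1-\kappa)\}$. The converse holds even for real-valued messages and free feedback. Resetting sensors need exponentially more communication: they obey the same tradeoff with the expected number of messages replaced by its logarithm. Both tradeoffs are attained by one-bit tests without feedback. For tests without feedback, $\kappa\le1-1/L$, and budgets specified up to powers of $\log\log(1/|\theta|)$, we also find the exact second-order term of the sample size for most $\theta$. Its coefficient is an expected normal order statistic.

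## I. Introduction

Sequential composite tests are usually analyzed under the assumption that an indifference zone separates the hypotheses. Without such a zone, a test must guard against departures of every size. Farrell [2] showed that finding the sign of $\theta$ then takes on the order of $\theta^{-2}\log\log(1/|\theta|)$ samples, and he identified the constant. Later work [4], [5] showed that this order is needed at almost all scales of $\theta$.

In a sensor network, communication is a second resource. For simple hypotheses, [6] proposed sequential tests at both the sensors and the fusion center, and [7], [8] established asymptotically optimal decentralized tests. Finitely many separated alternatives were treated in [9], [10]. The closest work is [1], which covers compact composite hypotheses. There, each sensor runs a generalized sequential probability ratio test (GSPRT), sends its one-bit decision and resets, while the fusion center keeps a weighted count of the bits. This level-triggered scheme (LTS-GSPRT) is first-order optimal as the errors vanish. The ratio of global to local thresholds, which governs the number of bits, may grow arbitrarily slowly. The analysis requires the Kullback–Leibler (KL) divergences between the hypotheses to be bounded away from zero (Assumption A1 in [1]).

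Unknown small gaps have been studied in collaborative bandit problems. About $\log(1/|\theta|)$ synchronous rounds give a linear speedup up to logarithmic factors [11], and [12] proved lower bounds on the number of rounds through the sign problem. In that model a round starts only when all agents wait for it. Those bounds neither cover sensors that speak on their own initiative nor resolve the constant in Farrell's law.

In this work, we determine how much of the conclusion of [1] survives without separation. Write $N=\log(1/|\theta|)$, and fix $L$ and the error level.

- Matching the centralized sample size takes $N^{1-1/L+o(1)}$ expected messages. With $N^{o(1)}$ messages, $L$ sensors are no faster than one to first order.
- For resetting sensors, the requirement is $\exp(N^{1-1/L+o(1)})$ messages.
- The fusion rule of [1] with fixed thresholds gives no first-order speedup, whichever common resetting rule the sensors use.

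The reason is that about $N$ time scales pass before the effect of $\theta$ becomes visible. A sensor with $N^\kappa$ messages must stay silent on most of them. It can therefore speak only when its own log-likelihood ratio reaches about $(1-\kappa)\log N$, however much evidence the network holds in total. A renewal inequality shows that a resetting sensor with $m$ messages is active on only $O(\log m)$ scales on average.

Several ingredients are borrowed. Union bounds over nearly geometric times go back to [3], censoring to [13], and sums of censored sequential statistics to [14]. Averaging over scales is used in [4], and [12] uses a change of measure at a single agent. To our knowledge, the tradeoff, its second-order term and the exponential cost of resetting are new.

Section II formulates the problem, and Section III gives the centralized benchmark. Section IV presents two tests and the matching lower bound. Section V treats two examples, and Section VI concludes.

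## II. Problem Statement

Sensor $\ell\in\{1,\dots,L\}$ observes $y_1^\ell,y_2^\ell,\dots$. All samples are independent, with density
$$f_\theta(y)=e^{\theta y-\psi(\theta)}f_0(y).$$
We assume that $\psi$ is finite on a neighborhood of $[-\theta_1,\theta_1]$, and standardize so that $\psi(0)=\psi'(0)=0$ and $\psi''(0)=1$. The hypotheses are
$$\mathcal H_0:\theta\in\Gamma=[-\theta_1,0),\qquad \mathcal H_1:\theta\in\Theta=(0,\theta_1].$$
The KL divergence from $f_\theta$ to the opposite hypothesis is
$$D_\theta=\theta\psi'(\theta)-\psi(\theta)=\tfrac12\theta^2(1+O(\theta)).$$

At each time, a sensor either stays silent or sends a message from an arbitrary alphabet. Its action depends on its own samples and on a random seed, which may be shared by the whole network. There is no feedback unless stated. The fusion center sees the time, sender and content of each message. It stops at a time $\mathsf T$ and makes a decision. Let $M$ be the total number of messages sent up to $\mathsf T$. The test has level $\alpha\le1/4$ if
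$$\mathbb P_\theta(\mathsf T<\infty,\ \text{wrong decision})\le\alpha,\qquad\theta\in\Gamma\cup\Theta.\tag{1}$$
Letting $\theta\to0$ from each side gives $\pi\triangleq\mathbb P_0(\mathsf T=\infty)\ge1-2\alpha$.

A sensor is *resetting* if, as in [1], it applies one stopping rule and one message rule afresh after each message. Any randomization must be fresh and private. Its samples then split into i.i.d. *blocks*, possibly infinite, and each finite block ends with a message.

Throughout, fix $L$, $\kappa\in[0,1)$ and $K\ge5$, and put
$$A=\log\frac1\alpha,\quad N=\log\frac1{|\theta|},\quad h=\log N,\quad H=A+h,\quad\lambda=(1-\kappa)h.$$
We call $\theta$ *in range* if $0<|\theta|\le\theta_*$ and $A\le Kh$. For fixed $\alpha$, this covers all small $\theta\neq0$. The positive constants $c,C,\theta_*,n_0$ depend only on the family and on $L,\kappa,K$.

A statement holds for *most $\theta$ at scale $n$* if it holds at $\theta=e^{-\nu}$ for all $\nu\in[n,2n]$ outside a set of measure at most $n/\log n$. Lower bounds need such exceptions, because a test can be made faster along a sparse sequence of parameters [4]. Negative $\theta$ is covered by replacing $y$ with $-y$.

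## III. Centralized Benchmark

The next proposition is a version of Farrell's bound that is uniform in $\alpha$.

**Proposition 1.** *Let $n\ge n_0$, $A\le K\log n$ and $\theta_0=e^{-3n}$. Suppose that a test with access to all samples satisfies (1) at $\pm\theta_0$. Then $\pi_n\triangleq\mathbb P_0(\mathsf T>e^{5n})\ge\max\{\pi,1-3\alpha\}$, and for most $\theta$ at scale $n$,*
$$D_\theta\,\mathbb E_\theta\mathsf T\ge\pi_nH/L-C\log h.$$

*Proof.* See Appendix D. ∎

Theorem 1 below attains this bound, with $\pi$ in place of $\pi_n$, when $\kappa>1-1/L$. This motivates the following normalization.

**Definition 1.** For a test of fixed level $\alpha$, let
$$R=\limsup_{\theta\to0}\frac{D_\theta\,\mathbb E_\theta\mathsf T}{\pi h}.$$
The best value for one sensor is $1$, so we call $1/R$ the *speedup*. The test is *asymptotically optimal* if $R=1/L$.

## IV. Decentralized Sequential Test without Separation

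Both of our tests use the generalized log-likelihood ratio (GLLR) of [1]. For a given set of samples, it is
$$\widetilde S=\sup_{\vartheta\in\Theta}\sum\log f_\vartheta(y)-\sup_{\gamma\in\Gamma}\sum\log f_\gamma(y).$$
Let $j_0$ be a large constant depending on $L$ and $\kappa$. For $j\ge j_0$, put
$$t_j=\lceil e^{j/\log j}\rceil,\qquad\lambda_j=(1-\kappa)\log j.$$
Ties between the two decisions are broken arbitrarily.

### A. Test Based on Censored Level Counting

Let $H_j$ be the positive solution of $e^{-x}(1+x)^{L-1}=\alpha/(j\log^2j)$. Then
$$H_j=A+\log j+O(\log(A+\log j)),\qquad H_j\ge\lambda_j.$$

**Algorithm 1a (sensor).** Round $j$ begins at time $t_j$. Compute $\widetilde S$ from all samples so far. If $|\widetilde S|\ge\lambda_j$, send its sign in each of $\lfloor\min\{|\widetilde S|,\log^2j\}\rfloor$ consecutive time slots. Otherwise stay silent.

**Algorithm 1b (fusion center).** Stop once at least $H_j$ bits of one sign have arrived within round $j$, and decide for that sign.

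Since $t_{j+1}-t_j>\log^2j$, the rounds do not overlap.

### B. Test Based on Resetting Sensors

Choose $k\in\{1,\dots,L\}$, and put
$$d_j=\lfloor t_j/\log j\rfloor,\qquad a_j=\max\{\lambda_j,(A+\log j)/k\}+5\log\log j.$$

**Algorithm 2a (sensor).** When the current block reaches age $t_j$, perform *check $j$*: compute $\widetilde S$ from the samples of ages $d_j+1,\dots,t_j$. If $|\widetilde S|\ge a_j$, send its sign and reset.

**Algorithm 2b (fusion center).** For each integer $i\ge\log_2t_{j_0}$, say that a bit has *rank $i$* if it ends a block of length in $[2^i,2^{i+3})$. A bit may have several ranks. Stop at the first time $t\ge1$ at which, for some $i$, at least $k\lceil t/2^{i+5}\rceil$ bits of rank $i$ and of one sign have arrived. Decide for that sign.

### C. Performance Analysis and Lower Bound

Let $Z=(Z_1,\dots,Z_L)$ be a standard normal vector with order statistics $Z_{(1)}\le\dots\le Z_{(L)}$. Let $\mu_k=\mathbb EZ_{(k)}$, and let $\bar Z_k$ be the mean of the $k$ smallest coordinates. With $\rho_k=\max\{\lambda,H/k\}$, define
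$$\Psi=\mathbb E\min_{1\le k\le L}\max\Big\{\lambda+\sqrt{2\rho_L}\,Z_{(k)},\ \frac Hk+\sqrt{2\rho_L}\,\bar Z_k\Big\}.\tag{2}$$
Note that $\Psi=\max\{\lambda,H/L\}+O(\sqrt h)$.

**Theorem 1.** *Algorithm 1 has level $\alpha$. For every $\theta$ in range,*
$$\mathbb E_\theta M\le N^\kappa h^5,\qquad D_\theta\,\mathbb E_\theta\mathsf T\le\pi\Psi+C\log h.$$

*Proof.* See Appendix B. ∎

**Theorem 2.** *Algorithm 2 has level $\alpha$. For every $\theta$ in range,*
$$\mathbb E_\theta M\le\exp(N^\kappa h^3),\qquad D_\theta\,\mathbb E_\theta\mathsf T\le\pi\big(\rho_k+\mu_k\sqrt{2\rho_k}\big)+C\log h.$$

*Proof.* See Appendix C. ∎

The converse restricts neither the message alphabet nor the fusion rule.

**Theorem 3.** *Let $n,\alpha,\theta_0,\pi_n$ be as in Proposition 1, and let $m$ be the value of $N^\kappa h^K$ at $\theta_0$. Suppose that a decentralized test satisfies (1) at $\pm\theta_0$, and that either*

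*(i) $\mathbb E_{\theta_0}M\le m$, or*

*(ii) all sensors are resetting and $\mathbb E_{\theta_0}M\le e^m$.*

*Then, for most $\theta$ at scale $n$,*
$$D_\theta\,\mathbb E_\theta\mathsf T\ge\pi_n\Psi-C\log h.$$
*In case (i), if all sensors hear all messages, the bound holds with $\Psi$ replaced by $\rho_L+\mu_1\sqrt{2\rho_L}$.*

*Proof.* See Appendix D. ∎

Sensors that hear all messages and know the seed can compute anything the fusion center could tell them. The last statement therefore covers free feedback.

**Corollary 1.** *Fix $\alpha\le1/4$ and $\kappa\in[0,1)$, and consider tests of level $\alpha$.*

*(a) Among tests with $\mathbb E_\theta M\le N^{\kappa+o(1)}$, with or without feedback,*
$$\min R=\max\{1-\kappa,\,1/L\}.$$
*The same holds among tests with resetting sensors and $\mathbb E_\theta M\le\exp(N^{\kappa+o(1)})$.*

*(b) If $\kappa\le1-1/L$ and $k=\lceil1/(1-\kappa)\rceil$, then*
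$$\Psi=\lambda+\mu_k\sqrt{2\lambda}+O(1).$$
*Algorithm 1, and Algorithm 2 with this $k$, attain the lower bound $\pi\Psi-C\log h$ within $O(\log h)$ under budgets (i) and (ii), respectively. If $\kappa>1-1/L$, then $\Psi=H/L+o(1)$.*

*Proof.* For (a), use Theorem 1 and Theorem 2 with $k=L$. For the converse, apply Theorem 3 with any $\kappa'\in(\kappa,1)$ and let $\kappa'\downarrow\kappa$.

For (b), we may discard the event $\|Z\|_\infty>c\sqrt h$ in (2), at a cost of $o(1)$. An index $k'<k$ has $H/k'\ge\lambda+c'h$ for some $c'>0$, so it does not attain the minimum when $c$ is small. For $k'\ge k$, we have $H/k'\le\lambda+A$ and $\bar Z_{k'}\le Z_{(k')}$. The minimum is thus within $A$ of $\lambda+\sqrt{2\rho_L}Z_{(k)}$. Moreover, $\rho_k$ and $\rho_L$ lie in $[\lambda,\lambda+A]$. If $\kappa>1-1/L$, the same comparison leaves only the term $H/L+\sqrt{2\rho_L}\bar Z_L$, whose mean is $H/L$. ∎

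The next corollary shows that changing the local test cannot repair the LTS-GSPRT.

**Corollary 2.** *Let all sensors use the same resetting one-bit rule. Suppose that the fusion center adds $a>0$ for each $+1$, subtracts $b>0$ for each $-1$, and stops on leaving a fixed bounded interval. If the test has level $\alpha\le1/4$, then $R\ge1$.*

*Proof.* Label each block by its bit, with label $+1$ for infinite blocks, and extend each sensor's blocks to an infinite i.i.d. sequence. Under any $\theta$, one label has probability at least $1/2$. Choose an integer $q$ such that $(q-L)\min\{a,b\}-L\max\{a,b\}$ exceeds the length of the interval.

At any stopping time, the blocks not yet started are independent of the past. With conditional probability at least $2^{-Lq}$, the next $q$ such blocks at every sensor carry the likelier label. In that event the test stops by the time $q$ further messages have arrived, since at most $L$ of the new messages have the other sign. Hence $\mathbb E_\theta M\le(q+L)2^{Lq}$ for all $\theta$. Apply Corollary 1(a) with $\kappa=0$. ∎

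## V. Examples

### A. Mean Shift of Gaussian Samples

Let $y_t^\ell\sim\mathcal N(\theta,1)$, so that $D_\theta=\theta^2/2$. For $L=4$ and fixed $\alpha$, Corollary 1 gives the following values, with $\mu_k$ rounded.

| Budget exponent | Best speedup | $\Psi$, up to $O(1)$ |
|---|---|---|
| $\kappa=0$ | $1$ | $h-1.029\sqrt{2h}$ |
| $0<\kappa\le1/2$ | $1/(1-\kappa)$ | $\lambda-0.297\sqrt{2\lambda}$ |
| $1/2<\kappa\le2/3$ | $1/(1-\kappa)$ | $\lambda+0.297\sqrt{2\lambda}$ |
| $2/3<\kappa\le3/4$ | $1/(1-\kappa)$ | $\lambda+1.029\sqrt{2\lambda}$ |
| $3/4<\kappa<1$ | $4$ | $h/4$ |

Theorem 3 uses the error constraints only at $\pm\theta_0$. It therefore also applies to the separated hypotheses $[-\theta_1,-\theta_0]$ and $[\theta_0,\theta_1]$, which satisfy the assumptions of [1].

Let $\theta_0=e^{-3n}\to0$ and $A=\xi\log n$, with $\xi>0$ fixed. For most $\theta$ at scale $n$, the best centralized value of $D_\theta\mathbb E_\theta\mathsf T$ is asymptotic to $(1+\xi)h/L$. Now allow a number of messages polynomial in $A$, of fixed degree at least six. By Theorems 1 and 3 with $\kappa=0$, the best value becomes asymptotic to $\max\{1,(1+\xi)/L\}h$. The loss factor is
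$$\max\{1,\,L/(1+\xi)\}.$$
In this regime, optimality with few bits survives a shrinking indifference zone exactly when $\xi\ge L-1$.

### B. Spectrum Sensing

Let the received signal be $x\sim\mathcal N(0,v)$, and test $v<1$ against $v>1$ over a compact range of positive variances. This is the second model of [1] with the gap between the variance intervals closed. It fits Section II with
$$y=\frac{x^2-1}{\sqrt2},\qquad\theta=\frac{1-1/v}{\sqrt2},\qquad D_\theta=\frac{v-1-\log v}2,$$
for any $\theta_1<1/\sqrt2$. For two users, the full speedup takes $N^{1/2+o(1)}$ messages if they keep their memory, and $\exp(N^{1/2+o(1)})$ messages if they reset.

## VI. Conclusions

For a one-parameter exponential family without an indifference zone, we have found the exact tradeoff between the communication exponent and the speedup of a fixed number of sensors. The reset mechanism, which costs nothing to first order under separation, then raises the required communication exponentially. The results are asymptotic in an iterated logarithm, and the algorithms are not tuned for moderate $\theta$. We have not determined the second-order term for resetting sensors when $\kappa>1-1/L$, or for tests with feedback.

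## Appendix

### A. Auxiliary Estimates

Throughout, $\theta>0$ is in range, $D=D_\theta$ and $r=\lfloor h^{-4}/D\rfloor$. Let $\Lambda_t^\ell=\sum_{t'\le t}(\theta y_{t'}^\ell-\psi(\theta))$, let $\Lambda_t=(\Lambda^1_t,\dots,\Lambda^L_t)$, and let $\mathbf 1$ be the all-ones vector.

The definition of $t_j$ gives the following facts, which we use without comment.

- $t_{j+1}/t_j=1+(1+o(1))/\log j$.
- If $h^{-5}\le t_jD\le h^2$, then $j\asymp Nh$, so $h\le\log j\le h+C\log h$.
- If $u=t_jD\ge1$, then $\log j\le h+C\log(hu)$.

**Lemma 1.** *Let $\widetilde S$ be the GLLR of the first $t$ samples of sensor $\ell$. Let $u=tD$ and $x>0$.*

*(a) $\max\{\widetilde S,0\}\ge\Lambda^\ell_t$. Also, $\mathbb P_\gamma(\widetilde S\ge x)\le e^{-x}$ for $\gamma\le0$, and $\mathbb P_\gamma(\widetilde S\le-x)\le e^{-x}$ for $\gamma\ge0$.*

*(b) $\mathbb P_\theta(|\widetilde S|\ge x)$ is at most $16e^{-x}$ if $t\le r$ and $x\le2h$. It is at most $2e^{-x/20}$ if $u\le x/2$.*

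*(c) $\mathbb P_\theta(\Lambda^\ell_t<x)\le e^{x/4-u/6}$.*

*(d) The laws of all samples up to time $t$ under $\mathbb P_\theta$ and $\mathbb P_0$ differ by at most $\sqrt{Lu/2}$ in total variation.*

*Proof.* (a) Let $z$ be the sum of the samples. Since $\psi\ge0$,
$$\max\{\widetilde S,0\}=\max_{0\le\vartheta\le\theta_1}(\vartheta z-t\psi(\vartheta)).$$
This is continuous and nondecreasing in $z$. Let $\vartheta$ be the maximizer at the least $z$ where it equals $x$. Then $\widetilde S\ge x$ implies $\vartheta z-t\psi(\vartheta)\ge x$. For $\gamma\le0$, convexity gives $\psi(\gamma+\vartheta)-\psi(\gamma)\le\psi(\vartheta)$, so Markov's inequality yields the bound. The other tail is symmetric.

(b) For $3/2\le p\le h$, Hölder's inequality and (a) bound the probability by
$$(2e^{-x})^{1-1/p}e^{t(\psi(p\theta)-p\psi(\theta))/p}\le(2e^{-x})^{1-1/p}e^{1.1(p-1)u}.$$
Take $p=h$ for the first claim and $p=3/2$ for the second.

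(c) Apply Markov's inequality to $\mathbb E_\theta e^{-\Lambda^\ell_t/4}=e^{-(3/16+O(\theta))u}$.

(d) This is Pinsker's inequality. ∎

Call $\mathcal B\subset\mathbb R^L$ an *upper set* if it is closed and is preserved by increasing any coordinate.

**Lemma 2.** *Let $\mathcal B$ be an upper set with $\rho\triangleq\min\{v:v\mathbf 1\in\mathcal B\}\in[h/L,H]$. Put*
$$V=\min\{v:v\mathbf 1-\sqrt{2\rho}\,Z\in\mathcal B\}.$$
*If $u=tD\ge1$ and $|x|\le C_1\log h$, then, with $C$ depending also on $C_1$,*
$$\mathbb P(V>u+C\log h)-Ch^{-2}\le\mathbb P_\theta(\Lambda_t+x\mathbf 1\notin\mathcal B)\le\mathbb P(V>u-C\log h)+Ch^{-2}.$$
*Moreover, $|V-\rho|\le\sqrt{2\rho}\,\|Z\|_\infty$, so that $\int_0^{2\rho}\mathbb P(V>v)\,dv$ and $\int_0^\infty\mathbb P(V>v)\,dv$ both equal $\mathbb EV+O(1)$.*

*Proof.* Each $\Lambda_t^\ell$ has mean $u$ and variance $2u(1+O(\theta))$, and $t\ge1/D$. By the Berry–Esseen theorem, its distribution function is uniformly within $O(\theta)$ of that of $u-\sqrt{2u}Z_\ell$. The coordinate sections of $\mathcal B$ are half-lines, empty or the whole line. We may therefore replace the coordinates one at a time, with total error $O(\theta)$.

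The function $g(z)=\min\{v:v\mathbf 1-z\in\mathcal B\}$ is nondecreasing and satisfies $g(z+v\mathbf 1)=g(z)+v$. Hence it is $1$-Lipschitz in the maximum norm, with $g(0)=\rho$. Put $s=\sqrt{2\rho}$, so that $V=g(sZ)$. This gives the last assertion.

The event of interest has become $\{g(\sqrt{2u}Z)>u+x\}$. Up to probability $Ch^{-2}$, we may assume $\|Z\|_\infty\le\zeta\triangleq3\sqrt{\log h}$. Then
$$|g(\sqrt{2u}Z)-V|\le2\zeta|u-\rho|/s.$$
If $|u-\rho|\le2s\zeta$, this is at most $4\zeta^2=36\log h$. Otherwise, $|V-\rho|<|u-\rho|/2$, and both the displayed difference and $x$ are $o(|u-\rho|)$. In that case $V-u$ and $g(\sqrt{2u}Z)-u-x$ both have the sign of $\rho-u$. ∎

The main application is to
$$\mathcal A=\Big\{z:\ \min_{\ell\in J}z_\ell\ge\lambda\ \text{ and }\ \sum_{\ell\in J}z_\ell\ge H\ \text{ for some nonempty }J\Big\}.$$
Here $\rho=\rho_L$. Among sets $J$ of size $k$, the best one indexes the $k$ smallest $Z_\ell$. Thus $\mathbb EV=\Psi$.

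### B. Proof of Theorem 1

*Errors.* Let $\gamma\le0$. By Lemma 1(a), the number of positive bits in round $j$ is stochastically dominated by a sum of $L$ independent unit exponentials. Such a sum exceeds $x$ with probability at most $e^{-x}(1+x)^{L-1}$. Round $j$ therefore decides $\mathcal H_1$ with probability at most $\alpha/(j\log^2j)$, and these bounds sum to at most $\alpha$. The other sign is symmetric.

The tail of the same series gives $\mathbb P_0(r<\mathsf T<\infty)\le C/h$. With Lemma 1(d), we obtain
$$\mathbb P_\theta(\mathsf T>r)\le\pi+C/h.\tag{3}$$

*Sample size.* For $u=tD\ge2$, let $j$ be the last index with $t_{j+1}\le t$. Round $j$ is complete by time $t$, and $H_j+1\le\log^2j$. Sensor 1 alone stops the test if $\Lambda^1_{t_j}\ge H_j+1$. Since $H_j\le C(h+\log u)$, Lemma 1(c) gives a constant $C_2$ such that
$$\mathbb P_\theta(\mathsf T>t)\le e^{-u/10}\qquad(u>C_2h).\tag{4}$$

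Now let $2\le u\le C_2h$. Then $t_jD=u-O(1)$. Choose $x=C\log h$ with $\lambda+x\ge\lambda_j$ and $H+x\ge H_j+L$. By Lemma 1(a), the test stops by the end of round $j$ if $\Lambda_{t_j}-x\mathbf 1\in\mathcal A$.

Chebyshev's inequality gives $\min_\ell\Lambda_r^\ell\ge-1$ except with probability $Ch^{-4}$. The increments after $r$ are independent of $\{\mathsf T>r\}$. Hence, by (3) and Lemma 2,
$$\begin{aligned}\mathbb P_\theta(\mathsf T>t)&\le\mathbb P_\theta(\mathsf T>r)\,\mathbb P_\theta\big(\Lambda_{t_j-r}-(x+1)\mathbf 1\notin\mathcal A\big)+Ch^{-4}\\&\le\pi\,\mathbb P(V>u-C\log h)+C/h.\end{aligned}$$
Sum over $t$, multiply by $D$ and use (4). This gives $D\,\mathbb E_\theta\mathsf T\le\pi\Psi+C\log h$.

*Messages.* Round $j$ uses at most $L\log^2j$ bits. By Lemma 1(b), the rounds with $t_j\le r$ contribute at most
$$Ch^2\sum_{j\le CNh}j^{\kappa-1}\le CN^\kappa h^4$$
in expectation. There are $O(h\log h)$ further rounds up to time $C_2h/D+1$, each with $O(h^2)$ bits. By (4), all later rounds contribute $O(1)$. The total is at most $N^\kappa h^5$. ∎

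### C. Proof of Theorem 2

*Step 1: errors.* Let $w_i=d_j$ for the first $j$ with $t_j\ge2^i$. Then $w_i\asymp2^i/\log i$. Call a block an *$i$-trial* if its length exceeds $w_i$. Checks at ages $2^i$ or more use only samples of age greater than $w_i$.

There are $O(\log i)$ checks at ages in $[2^i,2^{i+3})$, and each has $j\ge i$. Let $\gamma\le0$, and condition on a sensor's history up to the moment a block becomes an $i$-trial. By Lemma 1(a), this trial yields a positive bit of rank $i$ with probability at most
$$p_i=\sum_{2^i\le t_j<2^{i+3}}e^{-a_j}\le C(\alpha/i)^{1/k}(\log i)^{-4}.$$

Fix an integer $b\ge1$. Bits of rank $i$ received by time $b2^{i+5}$ come from the first $Cb\log i$ trials of each sensor. Take a union bound over subsets of $bk$ trials, using $\binom{x}{y}\le(ex/y)^y$. The probability of at least $bk$ such positive bits is at most
$$(Cp_i\log i)^{bk}\le\varepsilon_i^b,\qquad\varepsilon_i=\frac{\alpha}{2i\log^2i},$$
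provided that $j_0$ is large. Since $\sum_{i,b}\varepsilon_i^b\le\alpha$, and the other sign is symmetric, the test has level $\alpha$.

A stop after time $r$ requires $b2^{i+5}>r$, and hence $i\ge N$ or $b\ge N$. Under $\mathbb P_0$, these pairs have total probability at most $C/h$. So (3) holds for this test too.

*Step 2: the block length under $\mathbb P_\theta$.* Put $\rho=\rho_k$, choose $i$ with $2^i\le\rho/(2D)<2^{i+1}$, and write $w=w_i$. Then $w\asymp1/D$ and $w>r$. From now on, a *trial* is an $i$-trial, and a *success* is a block that yields a positive bit of rank $i$. Let $\tau$ be the block length and $F(x)=\mathbb P_\theta(\tau>x)$.

Let $q_j$ be the probability that the GLLR of $t_j-d_j$ fresh samples has modulus at least $a_j$. Lemma 1(b) gives
$$q_j\le16j^{\kappa-1}\quad(t_j\le r),\qquad q_j\le2e^{-\rho/20}\quad(r<t_j\le2^i).$$
The interval $(d_j,t_j]$ contains $O(\log^2j)$ checks, all with index at least $j/2$. For $j_0$ large and $\theta_*$ small, it follows that
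$$\sum_{d_j<t_{j'}\le t_j}q_{j'}\le\tfrac14\qquad(t_j\le2^i).\tag{5}$$

We claim that
$$\mathbb P_\theta(\tau=t_j\mid\tau\ge t_j)\le2q_j\qquad(t_j\le2^i).\tag{6}$$
The proof is an induction of the kind used for the Lovász local lemma. Independence gives $\mathbb P_\theta(\tau=t_j)\le F(d_j)q_j$. The induction hypothesis and (5) give $\mathbb P_\theta(\tau\ge t_j)\ge F(d_j)/2$. This proves (6).

By (5) and (6), $F(x/4)\le2F(x)$ for $x\le2^i$. Hence $F(x)\le2\sqrt{w/x}\,F(w)$ for $0<x\le w$. Integrating this bound, and separately multiplying the survival probabilities in (6), we get
$$\mathbb E_\theta[\tau;\tau\le w]\le4wF(w),\qquad\log\frac1{F(w)}\le4\sum_{t_j\le w}q_j\le CN^\kappa h^2.\tag{7}$$

By (6), a trial ends before age $2^i$ with probability at most $e^{-ch}$. It yields a negative bit of rank $i$ with probability at most $p_i\le e^{-ch}$. For $x\ge2^{i+3}>2\rho/D$, the last check before age $x$ uses $(1-o(1))x$ fresh samples and has threshold at most $(1/2+o(1))xD$. Lemma 1(c) gives
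$$\mathbb P_\theta(\tau\ge x\mid\tau>w)\le e^{-xD/30}.$$
Consequently,
$$\mathbb P_\theta(\text{no success}\mid\tau>w)\le e^{-ch},\qquad\mathbb E_\theta[\tau;\text{no success}\mid\tau>w]\le C/D.\tag{8}$$

Let $Y_b^\ell$ be the total length of the unsuccessful blocks between successes $b-1$ and $b$ of sensor $\ell$. These variables are i.i.d. By (7) and (8),
$$\mathbb E_\theta Y_b^\ell=\frac{\mathbb E_\theta[\tau;\text{no success}]}{\mathbb P_\theta(\text{success})}\le C/D.\tag{9}$$

*Step 3: the tail of $\mathsf T$.* Put $\Delta=2^{i+5}\asymp h/D$ and $X_b=\Delta/4+\sum_\ell Y_b^\ell$. Then $\mathbb E_\theta X_1\le\Delta/2$. Every sensor has $b$ successes by time $X_1+\dots+X_b$. Let $b^*$ be the first $b\ge1$ at which this sum is at most $b\Delta$. Then $\mathsf T\le b^*\Delta$.

The index $b^*$ is a ladder epoch of a random walk with positive drift, so it has finite mean. If $b^*>1$, the ladder height is at most $\Delta$. Wald's identity gives
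$$(\Delta-\mathbb E_\theta X_1)\,\mathbb E_\theta b^*\le\mathbb E_\theta(\Delta-X_1)_++\Delta\,\mathbb P_\theta(X_1>\Delta)=\Delta-\mathbb E_\theta X_1+\mathbb E_\theta[X_1;X_1>\Delta].$$
On $\{X_1>\Delta\}$ we have $X_1\le2\sum_\ell Y_1^\ell$. Therefore, by (9),
$$\mathbb E_\theta(\mathsf T-\Delta)_+\le\Delta(\mathbb E_\theta b^*-1)\le C/D.\tag{10}$$

*Step 4: the main term.* Let $W_\ell$ be the start time of the first trial of sensor $\ell$. Let $\sigma_\ell$ be the least $t_j\ge2^i$ with
$$\Lambda^\ell_{W_\ell+t_j}-\Lambda^\ell_{W_\ell+d_j}\ge a_j.$$
This depends only on samples after the stopping time $W_\ell+w>r$. Hence the $\sigma_\ell$ are independent of each other and of $\{\mathsf T>r\}$.

If the first trial of sensor $\ell$ succeeds, it ends by time $Y_1^\ell+\sigma_\ell$. Any $k$ successes by time $\Delta$ stop the test. With $\sigma_{(k)}$ the $k$th smallest $\sigma_\ell$, we obtain
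$$\min\{\mathsf T,\Delta\}\le r+\mathbb 1_{\{\mathsf T>r\}}\min\{\sigma_{(k)},\Delta\}+\sum_\ell Y_1^\ell+\Delta\,\mathbb 1_{\{\text{some first trial fails}\}}.\tag{11}$$

Apply Lemma 2 to the set of vectors having at least $k$ coordinates $\ge\rho$. Here $V=\rho+\sqrt{2\rho}Z_{(k)}$. For $2^i\le t_j\le\Delta$, we have $|a_j-\rho|\le C\log h$, and both $d_jD$ and $(t_{j+1}-t_j)D$ are $O(1)$. Using the last check up to age $t$ gives
$$\mathbb P_\theta(\sigma_{(k)}>t)\le\mathbb P(V>tD-C\log h)+Ch^{-2}\qquad(t\le\Delta).$$
Before the first of these checks the bound is trivial, since then $tD\le\rho/2+O(1)$. Summing yields $D\,\mathbb E_\theta\min\{\sigma_{(k)},\Delta\}\le\mathbb EV+C\log h$. Together with (3) and (8)–(11), this proves the bound on the sample size.

*Step 5: messages.* Whether a block starts before $\mathsf T$ is independent of its own samples, and each block is a trial with probability $F(w)$. Each sensor starts at most $\mathsf T/w+1$ trials before $\mathsf T$. By (7),
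$$\mathbb E_\theta M\le\frac{L(\mathbb E_\theta\mathsf T/w+1)}{F(w)}\le Ch\,e^{CN^\kappa h^2}\le\exp(N^\kappa h^3).\qquad∎$$

### D. Proofs of Proposition 1 and Theorem 3

We let the sensors continue to run after $\mathsf T$.

*Step 1: few epochs are active.* Put $t^*=\lfloor e^{5n}\rfloor$. Up to time $t^*$, the laws $\mathbb P_{\pm\theta_0}$ are within $Ce^{-n/2}$ of $\mathbb P_0$ in total variation. Since $\alpha\ge n^{-K}$, the error constraints give $\mathbb P_0(\mathsf T\le t^*)\le3\alpha$. This proves the claim about $\pi_n$.

Consider the epochs $I_i=[2^i,2^{i+1})$ with $i\ge0$ and $2^{i+2}\le t^*$. Let $b_i=\mathbb P_0(\mathsf T\in I_i)$. Let $b_i'$ be the $\mathbb P_0$-probability that $I_i$ contains $\mathsf T$ or a message sent no later than $\mathsf T$. We have $\sum_ib_i\le3\alpha$. Under either hypothesis of Theorem 3, we claim that
$$\sum_ib_i'\le Cm.\tag{12}$$

In case (i), the number of epochs containing such a message is at most $\min\{M,8n\}$, and it is determined by time $t^*$. Its $\mathbb P_0$-mean is therefore at most $m+Cne^{-n/2}$, which gives (12).

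In case (ii), fix a sensor, and let $M'$ be its number of messages up to $t^*$. On $\{\mathsf T>t^*\}$ we have $M'\le M$. Markov's inequality under $\mathbb P_{\theta_0}$ gives
$$\mathbb P_0(M'\le16e^m)\ge\mathbb P_0(\mathsf T>t^*)-\tfrac1{16}-Ce^{-n/2}\ge\tfrac18.$$
So each group of $\lfloor16e^m\rfloor+1$ consecutive blocks has total length above $t^*$ with probability at least $1/8$. Let $U(t)$ be the $\mathbb P_0$-expected number of block starts in $[0,t)$. Disjoint groups are independent, so $U(t^*)\le8(16e^m+1)$. The renewal property also gives $U(1)=1$ and $U(2t)\le2U(t)$.

Let $\eta_i$ be the $\mathbb P_0$-probability that this sensor speaks in $I_i$. Restarting at its first message in $I_i$ shows that
$$\eta_i\,U(2^{i+1})\le U(2^{i+2})-U(2^i).$$
Therefore
$$\eta_i\le2\Big(1-\frac{U(2^i)}{U(2^{i+2})}\Big)\le2\log\frac{U(2^{i+2})}{U(2^i)}.$$
The sum telescopes to at most $4\log U(t^*)\le Cm$. Summing over sensors proves (12).

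*Step 2: most windows are quiet.* For $\theta=e^{-\nu}$ with $\nu\in[n,2n]$, define the window $\mathcal W=(r,h^2/D]$. It is covered by the epochs above. Each epoch meets $\mathcal W$ only for $\nu$ in a set of measure $O(\log\log n)$.

Integrate the bounds of Step 1 over $\nu$ and apply Markov's inequality. Outside a set of measure $O(n\log\log n/\log^2n)\le n/\log n$, we obtain
$$\mathbb P_0(\mathsf T\in\mathcal W)\le h^2e^{-H},\tag{13}$$
$$\mathbb P_0(\mathsf T>r,\ \text{some sensor speaks in }\mathcal W)\le h^{K+2}e^{-\lambda}.\tag{14}$$
For (14), note that the event forces $\mathcal W$ to contain either $\mathsf T$ or a message sent no later than $\mathsf T$. The bound (13) needs no communication constraint. Fix such a $\theta$.

*Step 3: changes of measure.* Let $\mathbb Q$ give the samples density $f_0$ up to time $r$ and density $f_\theta$ afterwards. By Lemma 1(d), it is within $Ch^{-2}$ of $\mathbb P_\theta$ in total variation. Let $\mathcal F$ be generated by all random seeds and all samples up to $r$. Put $G=\{\mathsf T>r\}\in\mathcal F$, so that $\mathbb Q(G)\ge\pi_n$.

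Fix $t\in\mathcal W$. Write $\Lambda=\Lambda_t-\Lambda_r$, which is independent of $\mathcal F$, and put $x=(K+4)\log h$. If an event $B$ depends only on $\mathcal F$ and on the samples in $(r,t]$ of the sensors in a set $J$, then
$$\mathbb Q\Big(B,\ \sum_{\ell\in J}\Lambda^\ell<v\Big)\le e^v\,\mathbb P_0(B).\tag{15}$$
Taking $J$ to be all sensors and using (13) gives
$$\mathbb Q\Big(r<\mathsf T\le t,\ \sum_\ell\Lambda^\ell<H-x\Big)\le h^{-2}.\tag{16}$$

For Theorem 3, let $\mathcal S$ be the set of sensors that speak in $(r,t]$. First, each speaker needs evidence of its own. By (14), and (15) with $J=\{\ell\}$,
$$\mathbb Q(G,\ \ell\in\mathcal S,\ \Lambda^\ell<\lambda-x)\le h^{-2}.\tag{17}$$

Second, the speakers must supply essentially all the evidence. Let
$$G'=G\cap\big\{\mathbb P_0(\text{no sensor speaks in }\mathcal W\mid\mathcal F)\ge\tfrac12\big\}.$$
By (14) and $\kappa<1$, we have $\mathbb Q(G\setminus G')\le2h^{K+2}e^{-\lambda}\le h^{-2}$.

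For each set $J$, let $B_J$ be the event that the fusion center would stop in $(r,t]$ if the sensors outside $J$ were muted after time $r$. Given $\mathcal F$, this event is independent of the actual silence of those sensors. When they are silent, the muted run is the actual run. Thus
$$\mathbb P_0(G'\cap B_J)\le2\,\mathbb P_0(\mathsf T\in\mathcal W).$$
By (13) and (15),
$$\mathbb Q\Big(G'\cap B_J,\ \sum_{\ell\in J}\Lambda^\ell<H-x\Big)\le2h^{-2}.\tag{18}$$
Since $H>x$, the case $J=\emptyset$ says that $\mathbb Q(G'\cap B_\emptyset)\le2h^{-2}$.

If $r<\mathsf T\le t$, then $B_{\mathcal S}$ occurs. Take a union bound over the $L$ events in (17) and the $2^L$ events in (18). Outside an event of $\mathbb Q$-probability $Ch^{-2}$,
$$r<\mathsf T\le t\quad\Longrightarrow\quad\Lambda+x\mathbf 1\in\mathcal A.\tag{19}$$

*Step 4: summation.* By (19), the independence of $G$ and $\Lambda$, and Lemma 2,
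$$\mathbb P_\theta(\mathsf T>t)\ge\pi_n\,\mathbb P\big(V>(t-r)D+C\log h\big)-Ch^{-2}$$
whenever $1\le(t-r)D\le2\rho_L$. Sum over these $t$ and multiply by $D$. This gives $D\,\mathbb E_\theta\mathsf T\ge\pi_n\Psi-C\log h$.

For Proposition 1, (16) gives (19) with $\mathcal A$ replaced by $\{z:\sum_\ell z_\ell\ge H\}$. For this set, $\rho=\mathbb EV=H/L$, and the same summation applies.

*Step 5: feedback.* Suppose that all sensors hear all messages. Step 1 in case (i), Step 2 and (16) are unchanged. Redefine $\mathcal S$ as the set of sensors that would speak in $(r,t]$ if they heard no message sent after time $r$.

The event $\{\ell\in\mathcal S\}$ depends only on $\mathcal F$ and the samples of sensor $\ell$. It implies that some sensor actually speaks in $(r,t]$, so (17) remains valid. If $\mathcal S$ is empty, nobody speaks in $(r,t]$. The bound (18) remains valid for $J=\emptyset$, because $B_\emptyset\in\mathcal F$.

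Outside an event of probability $Ch^{-2}$, stopping in $(r,t]$ thus requires both $\max_\ell\Lambda^\ell\ge\lambda-x$ and $\sum_\ell\Lambda^\ell\ge H-x$. Hence (19) holds with $\mathcal A$ replaced by $\{z:\max_\ell z_\ell\ge\rho_L\}$. For this set, $\mathbb EV=\rho_L+\mu_1\sqrt{2\rho_L}$, and Step 4 completes the proof. ∎
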